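# Sharp finite-sample guarantees for neural Stein critics under staged $L^2$-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural Stein critic learns the difference between the score of a model and the score of the data by minimizing a Stein objective with an $L^2$ penalty of weight $\lambda$. For constant $\lambda$, Repasky, Cheng and Xie proved that training on $n$ samples follows kernel learning up to an error of order $T^{5/2}/\lambda+T^3\sqrt{\log(nM)/n}$, where $T$ is the rescaled training time and $M$ the number of parameters. We reduce this error to at most order $T/\lambda+\sqrt{T/n}$, drop their uniform law of large numbers, and cover every non-increasing schedule of $\lambda$. With accompanying lower bounds, a refined form of the result determines the worst-case error jointly in $n$ and $\lambda$, up to a logarithm. For networks with a linear output layer, we give a schedule under which a guarantee persists for all later times while $\lambda\to0$.

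**Keywords:** Stein Discrepancy, Neural Tangent Kernel, Lazy Training, Annealing, Minimax Rates

## 1 Introduction

The Stein discrepancy [2] compares samples from an unknown density $p$ with a model density $q$ using only the score of $q$. Its test function, the critic, can be a neural network trained with an $L^2$ penalty [3, 4]. Repasky, Cheng and Xie [1] observed that a large penalty weight $\lambda$ makes training lazy, so that it is governed by the Neural Tangent Kernel (NTK) [5, 6]. They proposed to start with a large weight and lower it in stages.

Their main theorem [1, Theorem 4.10] treats only a constant weight, and they leave the decreasing case open. Its error bound also grows rapidly with training time, which is costly when the target involves small NTK eigenvalues. Our contributions are the following.

1. We prove a finite-sample guarantee for every non-increasing schedule, under weaker assumptions and independent of the network size (Theorem 4.3). For a target aligned with NTK eigenvalues above $\delta$, the error terms $\delta^{-5/2}/\lambda$ and $\delta^{-3}/\sqrt n$ of [1] become $\delta^{-1}/\lambda$ and $\delta^{-1/2}/\sqrt n$. Both exponents are optimal.

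2. For targets of regularity $\beta$, we obtain the minimax rate $n^{-\beta/(2\beta+1)}$, where the bound of [1] gives $n^{-\beta/(2\beta+6)}$. We also determine how large $\lambda$ must be for this rate (Theorem 4.7). One ingredient is a network that overfits after training time $8\log n$ under any prescribed schedule.

3. For a linear output layer, we prove a guarantee that needs no early stopping and survives as $\lambda\to0$ (Theorem 4.8). No constant weight has such a guarantee.

### 1.1 Related works

For the square loss and a constant scaling, Boix-Adserà and Littwin [7] proved the tight bound $O(T/\lambda)$ on the gap between a model and its linearization. This already sharpens the population result of [1]. It does not apply to the empirical Stein loss, which contains derivatives of the network and can be unbounded below.

In regression, Nguyen and Mücke [8] and Zhou et al. [9] obtain minimax rates for wide networks trained by gradient descent, with the square root of the width in the role of $\lambda$. Richards and Kuzborskij [10] avoid uniform convergence by exploiting the weak convexity of the loss, and our Gronwall argument rests on a related mechanism. These works keep the scaling fixed.

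For kernel score estimators, the rate $n^{-\beta/(2\beta+1)}$ is known for well-specified targets [11, 12]. Neural implicit score matching is studied in [13] for empirical risk minimizers.

Our variance term adapts the effective dimension of [16]. Reading a schedule as weight decay is an idea used by Li and Arora [14] for learning rates. Our overfitting example borrows two devices from stochastic convex optimization: exponentially many candidate directions [19], and storing the sample in the iterate [15].

### 1.2 Notation

We write $\mathbb E$ for expectation over $x\sim p$ and $\hat{\mathbb E}$ for the average over $n$ i.i.d. samples. The corresponding $L^2$ norms are $\|\cdot\|_p$ and $\|\cdot\|_{\hat p}$. Other norms are Euclidean or operator norms. The constants $C,c>0$ are absolute unless stated otherwise.

## 2 Background

### 2.1 $L^2$ Stein critic

Let $p,q$ be densities on $\mathcal X\subset\mathbb R^d$ with scores $s_p,s_q$. Assume $f^*:=s_q-s_p\in L^2(p)$, and fix $F>0$ with $F\ge\|f^*\|_p$. The Stein operator is $\mathcal T_qf=s_q\cdot f+\nabla\cdot f$. Under the usual boundary condition,
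$$\mathbb E\,\mathcal T_qf=\langle f^*,f\rangle_p. \tag{2.1}$$
Hence $\mathbb E(\frac\lambda2\|f\|^2-\mathcal T_qf)$ is minimized at $f^*/\lambda$.

### 2.2 The guarantee for a constant weight

Call $f^*$ *$(\epsilon,\delta)$-aligned* if its projection on the NTK eigenvalues below $\delta$ has norm at most $\epsilon\|f^*\|_p$. Take $F=\|f^*\|_p$, and let $\hat g_t$ be $\lambda$ times the critic trained for time $t$. For $T=\lambda t\ge\log(1/\epsilon)/\delta$ and under further conditions, [1, Theorem 4.10] states that with probability at least $1-7n^{-10}$,
$$\|\hat g_t-f^*\|_p\le2\epsilon F+C_2F\frac{(1+T)T^{3/2}}\lambda+C_2(1+T)^2T\sqrt{\frac{\log(nM)}n}. \tag{2.2}$$
Here $C_2$ depends on the regularity constants. The conditions include a uniform law of large numbers with rate $n^{-\gamma}$, $\gamma\le1/2$, and $n^\gamma\gtrsim\lambda/F^2$.

## 3 Method

Let $f(x,\theta)$ be a network with $\theta\in\mathbb R^M$. We place the initial parameter at the origin and assume $f(\cdot,0)=0$, as in [1]. Put
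$$J_\theta(x)=\partial_\theta f(x,\theta)\in\mathbb R^{d\times M},\qquad z_\theta(x)=\nabla_\theta\mathcal T_qf(x,\theta)\in\mathbb R^M.$$

A *schedule* is a deterministic, non-increasing, right-continuous function $\lambda:[0,\infty)\to(0,\infty)$. This includes the staged scheme of [1]. Continuous-time gradient descent on the empirical loss reads
$$\dot{\hat\theta}=\hat{\mathbb E}\big[z_{\hat\theta}-\lambda(t)J_{\hat\theta}^{\top}f(\cdot,\hat\theta)\big],\qquad\hat\theta(0)=0,\qquad\hat g_t:=\lambda(t)f(\cdot,\hat\theta(t)). \tag{3.1}$$

**Assumption 1.** For some $r\in(0,\infty]$, all $\theta,\theta'$ in the open ball $B_r$, and all $x$:

- (A1) $f(\cdot,\theta)$ satisfies (2.1).
- (A2) $\|J_\theta(x)\|\le L_1$ and $\|J_\theta(x)-J_{\theta'}(x)\|\le L_2\|\theta-\theta'\|$.
- (A3) $\|z_\theta(x)\|\le\sigma$ and $\|z_\theta(x)-z_{\theta'}(x)\|\le m(x)\|\theta-\theta'\|$, where $\mathbb Em^2\le\rho^2$.

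Let $\pi_n=\Pr[\hat{\mathbb E}m>2\rho]$. It vanishes for constant $m$, and is at most $1/n$ by Chebyshev's inequality.

The assumptions of [1] imply Assumption 1 with half their radius. In their notation one takes $\sigma=L_3+L_1b_q$, $m=L_4+L_2\|s_q\|$ and $\rho=L_4+L_2b_q$, and then $\pi_n\le n^{-10}$. Their uniform law (C5) and their tail condition on $f^*$ are not needed.

The next assumption is used only where stated.

**Assumption 2.** The derivatives $\partial_\theta J_\theta(x)$ and $\partial_\theta z_\theta(x)$ exist and are $L_5$-Lipschitz on $B_r$, uniformly in $x$.

## 4 Theory of lazy training with a schedule

### 4.1 Kernel learning under a schedule

View $J_0$ as a map $\mathbb R^M\to L^2(p)$. Then $K=J_0J_0^*$ is the zero-time NTK operator. Put $\Sigma=\mathbb EJ_0^\top J_0$. The population kernel dynamic is
$$\dot{\bar\theta}=J_0^*(f^*-\bar g_t),\qquad\bar\theta(0)=0,\qquad\bar g_t:=\lambda(t)J_0\bar\theta(t).$$

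We measure the alignment of $f^*$ by
$$b(u)=\|e^{-uK}f^*\|_p,\qquad R(T)=\int_0^T\frac{b(u)}{2\sqrt u}\,du.$$
Since $b$ is non-increasing,
$$\sqrt T\,b(T)\le R(T)\le F\sqrt T,\qquad\int_0^Tb^2\le\int_0^T2RR'=R(T)^2. \tag{4.1}$$

Let $\tau(t)=\int_0^t\lambda$ and $y=1/\lambda$, with $y(0-)=0$. Then $\lambda(t)\,dy$ is a probability measure on $[0,t]$. Staged kernel learning turns out to be an average of early-stopped runs.

**Lemma 4.1.** *For every schedule,*
$$f^*-\bar g_t=\lambda(t)\int_{[0,t]}e^{-(\tau(t)-\tau(a))K}f^*\,dy(a). \tag{4.2}$$
*In particular, $\|\bar g_t\|_p\le F$.*

**Lemma 4.2.** *Let $\lambda_t=\lambda(t)$ and $R=R(t\lambda_t)$. Then*
$$\int_0^t\sqrt{\lambda(s)}\,\|\dot{\bar\theta}(s)\|\,ds\le\frac{5R}{\sqrt{\lambda_t}},\qquad\sup_{s\le t}\|\bar\theta(s)\|\le\frac{5R}{\lambda_t},\qquad\int_0^t\|\bar g_s-f^*\|_p^2\,ds\le\frac{2R^2}{\lambda_t}.$$

These bounds do not depend on the number or the sizes of the drops in $\lambda$.

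### 4.2 Training with finite samples

Fix $t>0$ and $\alpha\in(0,1/2]$, and set
$$T=t\lambda(t),\qquad T_*=\sup_{s\le t}s\lambda(s),\qquad\ell=\log(1/\alpha),\qquad\Sigma_T=\Sigma+I/T.$$
For a constant weight, $T_*=T$. With $\mathcal N=\mathbb E\|\Sigma_T^{-1/2}(z_0-J_0^\top f^*)\|^2$, define
$$\mathcal S=\sqrt{\frac{(\mathcal N+L_1^2R(T)^2)\,\ell}n}+\big(\sigma+L_1^2R(T_*)\big)\frac{\sqrt T\,\ell}n,\qquad\mathcal E=\frac{L_2R(T)^2}{\lambda(t)}+\mathcal S.$$

With $d_0=\min\{d,M\}$ and $C$ a large constant, we require
$$L_1^2T\ge\tfrac12,\qquad n\ge CL_1^2T_*\log\frac{2d_0L_1^2T_*}\alpha,\qquad6F\sqrt T<r\lambda(t). \tag{4.3}$$
Since $\mathcal N\le T(\sigma+L_1F)^2$, (4.1) and (4.3) give
$$\mathcal S\le3(\sigma+L_1F)\sqrt{T\ell/n},\qquad R(T)^2\le F^2T. \tag{4.4}$$

**Theorem 4.3.** *Suppose Assumption 1 and (4.3) hold, for an arbitrary schedule.*

*(i) Let $\Gamma=1+(\rho+L_2F)t$, and suppose $e^{C\Gamma}\mathcal E\le F$. With probability at least $1-\alpha-\pi_n$, the flow (3.1) stays in $B_r$ up to time $t$, and*
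$$\|\hat g_t-\bar g_t\|_p+\frac{\lambda(t)}{\sqrt T}\|\hat\theta(t)-\bar\theta(t)\|\le e^{C\Gamma}\mathcal E. \tag{4.5}$$
*Consequently,*
$$\|\hat g_t-f^*\|_p\le\lambda(t)\int_{[0,t]}b\big(\tau(t)-\tau(a)\big)\,dy(a)+e^{C\Gamma}\mathcal E. \tag{4.6}$$

*(ii) Under Assumption 2, statement (i) holds with $\Gamma=1$ whenever*
$$t\le c\min\Big\{\frac1{\mathcal E},\ \frac{\sqrt T}{1+R(T)},\ \sqrt{\frac{\alpha n}{\log(2M)}}\Big\}, \tag{4.7}$$
*where $c$ depends only on $L_1,L_2,L_5,\rho,F$.*

We now specialize to the alignment condition of [1].

**Corollary 4.4.** *Suppose Assumption 1 and (4.3) hold, $F=\|f^*\|_p$, and $f^*$ is $(\epsilon,\delta)$-aligned. Let the schedule equal $\lambda$ on $[t_0,t]$, where $\lambda(t-t_0)\ge\log(1/\epsilon)/\delta$ and $\lambda\ge(\rho+L_2F)T$. With probability at least $1-\alpha-\pi_n$,*
$$\|\hat g_t-f^*\|_p\le2\epsilon F+\frac{CL_2F^2}\lambda\Big(\frac1\delta+\epsilon^2T\Big)+C(\sigma+L_1F)\sqrt{\frac{T\ell}n}, \tag{4.8}$$
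*provided the last two terms sum to at most $F$.*

*Remark 4.1 (Comparison with [1]).* The setting of (2.2) is $t_0=0$ and $\alpha=n^{-10}$. The side conditions of the corollary hold whenever the right side of (2.2) is a small enough multiple of $F$, depending on the regularity constants and an upper bound for $F$. At $T=\log(1/\epsilon)/\delta$ we have $\epsilon^2T\le1/\delta$, which gives the exponents announced in Section 1. The restriction $\lambda\lesssim F^2n^\gamma$ has also disappeared.

### 4.3 Sharpness of the bounds

Call a triple $(p,q,f)$ *regular* if Assumption 1 holds with $r=\infty$ and $L_1=L_2=\sigma=\rho=m=L$, for a fixed large absolute constant $L$. Call it *smooth* if Assumption 2 also holds with $L_5=L$.

The first proposition shows that the last two terms of (4.8) have the right dependence on $\delta$, $\lambda$ and $n$.

**Proposition 4.5.** *For each $h\in\{\frac12,\frac14,\frac16,\dots\}$ there are smooth triples $(p_a,q,f)$, $0\le a\le1/h$, with $d=M=1$ and $p_0=q$. In each, $f^*$ lies in an eigenspace of $K$ with eigenvalue $\delta\asymp h^2$, and $\|f^*\|_{p_a}=a\sqrt\delta$. Moreover:*

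*(i) If $a\le c/(h^2\sqrt n)$, the laws of the sample under $p_0$ and $p_a$ are within $0.1$ in total variation. No estimator of $f^*$ has error below $c\,ah$ with probability $0.9$ under both.*

*(ii) For all $\lambda\ge1$ and all $\theta$,*
$$\|\lambda f(\cdot,\theta)-f^*\|_{p_a}\ge c\min\big\{\|f^*\|_{p_a},\ \|f^*\|_{p_a}^2/(\delta\lambda)\big\}.$$

Next, the exponential factor in Theorem 4.3(i) is necessary, and so is some restriction on $M$ in (ii).

**Proposition 4.6.** *For large $n$, any schedule, and any $t\ge8\log n$, there is a smooth triple with $d=2$ and $p=q$ such that $\|\hat g_t-f^*\|_p\ge\lambda(t)/4$ with probability at least $0.95$.*

For $\beta>0$, let $\mathcal P_\beta$ consist of the regular triples with $d\le n$ and $b(u)\le(1+u)^{-\beta}$ for all $u$. Let $\mathcal P_\beta^{\rm sm}$ consist of its smooth members with $M\le n^{10}$. For a constant weight $\lambda$, let $\mathrm{err}(\mathcal P)$ be the infimum of all $e$ for which some deterministic time $t$ gives $\Pr[\|\hat g_t-f^*\|_p\le e]\ge0.9$ throughout $\mathcal P$.

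**Theorem 4.7.** *For sufficiently large $n$ and $\lambda$, with all constants depending only on $\beta$,*
$$n^{-\frac\beta{2\beta+1}}+\lambda^{-1}+(\lambda\log n)^{-\beta}\ \lesssim\ \mathrm{err}(\mathcal P_\beta)\ \lesssim\ n^{-\frac\beta{2\beta+1}}+\lambda^{-1}+\lambda^{-\beta}.$$
*If $\beta\ne1/2$ and $\bar\beta=\max\{\beta,1-\beta\}$, then*
$$\mathrm{err}(\mathcal P_\beta^{\rm sm})\asymp n^{-\frac\beta{2\beta+1}}+\lambda^{-\beta/\bar\beta}.$$
*The term $n^{-\beta/(2\beta+1)}$ is a lower bound for every estimator.*

Thus the smallest weight that yields the minimax rate on $\mathcal P_\beta$ is $n^{\max\{1,\beta\}/(2\beta+1)}$, up to a factor $\log n$. On $\mathcal P_\beta^{\rm sm}$ it is of order $n^{\bar\beta/(2\beta+1)}$.

### 4.4 The later stages of training

By Proposition 4.5(ii), a general network needs a large final weight. A linear output layer removes this obstruction.

Let $\theta=(a,W)$ and $f(x,\theta)=\Phi(x,W)a$. Assume that $\Phi$ and $\mathcal T_q\Phi$, taken column by column, are $C^1$ in $W$, and that (2.1) holds for all $\theta$. Since the hidden weights may now move far, we assume a uniform law for the features: with probability at least $1-\alpha$,
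$$\sup_W\max\big\{\|(\hat{\mathbb E}-\mathbb E)\mathcal T_q\Phi\|,\ \|(\hat{\mathbb E}-\mathbb E)\Phi^\top\Phi\|\big\}\le\omega_n. \tag{4.9}$$

**Theorem 4.8.** *In this setting, let $\lambda(t)=\lambda_0/(1+t/t_1)$. Suppose the hypotheses of Theorem 4.3(i) hold at time $t_1$, where $T=T_*=\lambda_0t_1/2$, and suppose $\omega_nT\le1/4$. With probability at least $1-2\alpha-\pi_n$, for all $t\ge t_1$ at which the flow exists,*
$$\|\hat g_t-f^*\|_p\le\frac{7R(T)}{\sqrt T}+e^{C\Gamma}\mathcal E+3\omega_n\sqrt T.$$
*Here $T$, $\Gamma$ and $\mathcal E$ are evaluated at $t_1$.*

*Remark 4.2 (What staging achieves).* Suppose $R(\infty)=O(1)$ and $\omega_n=O(n^{-1/2})$. Take $t_1=1$ and let $\lambda_0$ be a small multiple of $\sqrt n$. The error is then $O(n^{-1/4})$ simultaneously for all $t\ge1$. This rate is optimal under these conditions. For any constant weight, the error at large times can be arbitrarily large under the same conditions. Both claims are proved in Section 7.4.

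## 5 Application to goodness-of-fit testing

Train on $n$ samples and hold out another $n$. Reject $H_0:p=q$ if $\hat\theta(t)\in B_r$ and the held-out average of $\mathcal T_qf(\cdot,\hat\theta(t))$ exceeds $\sigma\|\hat\theta(t)\|\sqrt{2\ell/n}$.

**Corollary 5.1.** *Under Assumption 1 this test has level $\alpha$. Suppose $f^*$ is $(1/8,\delta)$-aligned with $F=\|f^*\|_p>0$. Take $T=(\log8)/\delta$ and a constant weight $\lambda\ge C(\rho+L_2F)T$, and assume (4.3). The power is at least $1-2\alpha-\pi_n$ if*
$$n\ge\frac{C(\sigma+L_1F)^2\,\ell}{\delta F^2}.$$

The order $1/(\delta F^2)$ is necessary by Proposition 4.5(i). The guarantee in [1, Corollary 5.1] requires at least order $\delta^{-5}F^{-4}$ held-out samples.

## 6 Discussion

The proof compares the network directly with a deterministic kernel path. Concentration is needed only along that path, so the network size does not enter. Lowering $\lambda$ can only decrease the energy used in the comparison, which is why arbitrary stages are allowed.

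As in [1], the analysis concerns full-batch gradient flow from a zero initial function. The lower bounds are worst-case statements, and a particular architecture may do better. The network of Proposition 4.6 has exponentially many parameters, so it does not limit what can be proved under a uniform law. The logarithmic gap for $\mathcal P_\beta$ and the extension to mini-batches remain open.

## 7 Proofs

### 7.1 Proofs in Section 4.1

*Proof of Lemma 4.1.* The function $U=yf^*-J_0\bar\theta$ satisfies $dU=f^*dy-\lambda KU\,ds$ and $U(0-)=0$. Variation of constants and $f^*-\bar g_t=\lambda(t)U(t)$ give (4.2). Thus $\bar g_t$ arises from $f^*$ through a spectral multiplier with values in $[0,1]$. ∎

*Proof of Lemma 4.2.* Let $T=t\lambda_t\le\tau(t)$. For $0\le u\le\tau(t)$, let $Y(u)=y(\tau^{-1}(\tau(t)-u))$. Then $Y\le1/\lambda_t$ and $\int Y=t$.

For any $\psi\ge0$ and $\gamma\in\{\frac12,1\}$,
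$$\int_0^t\lambda(s)^{2-\gamma}\int_{[0,s]}\psi(\tau(s)-\tau(a))\,dy(a)\,ds\le\frac1\gamma\int_0^{\tau(t)}\psi(u)Y(u)^\gamma\,du. \tag{7.1}$$
To see this, bound $\lambda(s)^{1-\gamma}\le y(a)^{\gamma-1}$, substitute $u=\tau(s)-\tau(a)$, and exchange the integrals. Then use $\int_{[0,v]}y^{\gamma-1}dy\le y(v)^\gamma/\gamma$, which holds also with jumps because $y$ is non-decreasing and right-continuous.

First take $\gamma=1$ and $\psi=b^2$. Jensen's inequality in (4.2), followed by (4.1), gives
$$\int_0^t\|\bar g_s-f^*\|_p^2\,ds\le\frac1{\lambda_t}\int_0^Tb^2+t\,b(T)^2\le\frac{2R^2}{\lambda_t}.$$

Next take $\gamma=\frac12$ and $\psi(u)=\|K^{1/2}e^{-uK}f^*\|_p$. From $\psi(u)\le b(u/2)/\sqrt{eu}$ we get $\int_0^T\psi\le2\sqrt{2/e}\,R$. From $\psi^2=-\frac12(b^2)'$ we get $\int_T^\infty\psi^2\le b(T)^2/2$. Since $\|\dot{\bar\theta}\|=\|K^{1/2}(f^*-\bar g_s)\|_p$, (4.2), (7.1) and Cauchy–Schwarz yield
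$$\int_0^t\sqrt\lambda\,\|\dot{\bar\theta}\|\le\frac2{\sqrt{\lambda_t}}\int_0^T\psi+\sqrt{2t}\,b(T)\le\frac{5R}{\sqrt{\lambda_t}}.$$
The bound on $\|\bar\theta(s)\|$ follows from $\lambda(s)\ge\lambda_t$. ∎

### 7.2 Proofs in Section 4.2

Write $R=R(T)$, $P=5R/\lambda_t$, $\mathcal B=L_2R^2/\lambda_t$ and $\hat\Sigma=\hat{\mathbb E}J_0^\top J_0$. Suppressing $x$, define
$$G(\theta,s)=z_\theta-J_\theta^\top\bar g_s.$$
Differentiating (A1), by dominated convergence, gives
$$\mathbb EG(\theta,s)=\mathbb EJ_\theta^\top(f^*-\bar g_s),\qquad\text{so that}\quad\dot{\bar\theta}=\mathbb EG(0,s). \tag{7.2}$$

We first prove a deterministic stability estimate.

**Lemma 7.1.** *Assume (4.3). Let $\Gamma_0\ge1$, $0<E_0\le F$, and $(\hat{\mathbb E}-\mathbb E)G(\bar\theta(s),s)=\nu_0+\nu_1(s)$. Suppose:*

*(a) $\Sigma_T\preceq2(\hat\Sigma+I/T)$.*

*(b) $\|\Sigma_T^{-1/2}\nu_0\|^2+\lambda_t\int_0^t\|\nu_1\|^2\le\mathcal S_0^2$.*

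*(c) There is $\kappa(s)$ with $t\int_0^t\kappa^2\le\Gamma_0^2$ such that, whenever $\|\theta-\bar\theta(s)\|\le E_0\sqrt{t/\lambda_t}$,*
$$\|\hat{\mathbb E}G(\theta,s)-\hat{\mathbb E}G(\bar\theta(s),s)\|\le\kappa(s)\|\theta-\bar\theta(s)\|.$$

*(d) $L_2t(E_0+R/\sqrt T)\le\Gamma_0$.*

*Let $E_1=e^{C_0\Gamma_0}(\mathcal S_0+\mathcal B)$, with $C_0$ a large absolute constant. If $E_1\le E_0$, the flow stays in $B_r$ up to time $t$, and the left side of (4.5) is at most $E_1$.*

*Proof.* Let $D=\hat\theta-\bar\theta$ and $\Delta=f(\cdot,\hat\theta)-J_0\bar\theta$. We work up to time $t$ or the first time at which $\|D\|=E_0\sqrt{t/\lambda_t}$, whichever is earlier. On this interval $\|\hat\theta\|\le6F\sqrt T/\lambda_t<r$.

*Evolution equations.* By (3.1) and (7.2),
$$\dot D=-\lambda\hat{\mathbb E}J_{\hat\theta}^\top\Delta+\nu_0+h,\qquad\dot\Delta=J_{\hat\theta}\dot D+(J_{\hat\theta}-J_0)\dot{\bar\theta},$$
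where
$$h=\hat{\mathbb E}[G(\hat\theta,s)-G(\bar\theta,s)]+\nu_1+\mathbb E(J_{\bar\theta}-J_0)^\top(f^*-\bar g_s).$$
In particular, $\|h\|\le\kappa\|D\|+\|\nu_1\|+L_2P\|\bar g_s-f^*\|_p$.

*Energy inequality.* Put $k=\Gamma_0/t$ and
$$H(s)=\lambda(s)\|\Delta\|_{\hat p}^2+k\|D\|^2,$$
so that $\|D\|^2\le tH$. The equation for $\dot D$ gives
$$\begin{aligned}2\lambda\langle\Delta,J_{\hat\theta}\dot D\rangle_{\hat p}+2k\langle D,\dot D\rangle&=2\langle\nu_0+h+kD-\dot D,\dot D\rangle\\&\le2\langle\nu_0,\dot D\rangle+\|h\|^2+k^2\|D\|^2.\end{aligned}$$

Let $w=\sqrt\lambda\|\dot{\bar\theta}\|$ and $w_0=\sqrt{\lambda_t}P$. Lemma 4.2 gives $\int_0^tw\le w_0$. The other part of $\dot\Delta$ contributes at most
$$2L_2w\sqrt H\,(P+\sqrt{tH})\le\frac w{w_0}\big(H+L_2^2P^2w_0^2\big)+2L_2\sqrt t\,wH.$$
If $R=0$, this term is absent.

Since $d\lambda\le0$, variation of $\lambda$ can only lower $H$. Integrating, we obtain
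$$H(s)\le2\langle\nu_0,D(s)\rangle+A+\int_0^s\mu H, \tag{7.3}$$
where
$$\mu=k+\frac{3\kappa^2}k+\frac w{w_0}+2L_2\sqrt t\,w,$$
$$A=3\int_0^t\big(\|\nu_1\|^2+L_2^2P^2\|\bar g_s-f^*\|_p^2\big)ds+L_2^2P^2w_0^2.$$
By (b)–(d) and Lemma 4.2, $\int_0^t\mu\le15\Gamma_0$ and $\lambda_tA\le3\mathcal S_0^2+775\mathcal B^2$.

*Passage to the population norm.* The Taylor remainder $Q=\Delta-J_0D=f(\cdot,\hat\theta)-J_0\hat\theta$ satisfies
$$\sup_x\|Q\|\le L_2(P^2+\|D\|^2)\le\frac{25\mathcal B}{\lambda_t}+\Gamma_0\sqrt{\frac H{\lambda_t}}.$$
Here we used $\|D\|^2\le E_0\sqrt{t/\lambda_t}\sqrt{tH}$ and (d). Both $\|\Delta\|_{\hat p}$ and $\|D\|/\sqrt T$ are at most $\sqrt{H/\lambda_t}$. Therefore (a) implies
$$\|\Sigma_T^{1/2}D\|+\sup_x\|Q\|\le C\Big(\Gamma_0\sqrt{\frac H{\lambda_t}}+\frac{\mathcal B}{\lambda_t}\Big). \tag{7.4}$$

*Conclusion.* By (b) and (7.4),
$$2\langle\nu_0,D\rangle\le H/2+C\Gamma_0^2(\mathcal S_0+\mathcal B)^2/\lambda_t.$$
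Gronwall's inequality in (7.3) now gives $\lambda_tH\le C\Gamma_0^2e^{30\Gamma_0}(\mathcal S_0+\mathcal B)^2$. The left side of (7.4) bounds both $\|\Delta\|_p$ and $\|D\|/\sqrt T$. Hence, for large $C_0$,
$$\lambda_t\|\Delta\|_p+\lambda_t\|D\|/\sqrt T\le E_1/2.$$
In particular $\|D\|\le\frac12E_0\sqrt{t/\lambda_t}$, so the interval extends to $t$. ∎

*Proof of Theorem 4.3.* We verify the conditions of Lemma 7.1.

*Condition (a).* The matrices $\Sigma_{T_*}^{-1/2}J_0(x_i)^\top J_0(x_i)\Sigma_{T_*}^{-1/2}$ have norm at most $L_1^2T_*$, rank at most $d_0$, and mean at most $I$. By Lemma A.2 and (4.3), with probability at least $1-\alpha/3$,
$$\tfrac12\Sigma_{T_*}\preceq\hat\Sigma+I/T_*\preceq\tfrac32\Sigma_{T_*}.$$
This implies (a), because $T\le T_*$.

Lemma 4.2 at time $s$ gives $\lambda(s)\|\bar\theta(s)\|\le5R(T_*)\le5F\sqrt{T_*}$. So, for all $s\le t$,
$$\sup_x\|\bar g_s\|\le5L_1R(T_*),\qquad\|\bar g_s\|_{\hat p}^2\le\tfrac32(F^2+25F^2)\le49F^2. \tag{7.5}$$

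*Condition (b).* Let $g^\circ=(I-e^{-TK})f^*$. Then $\|g^\circ-f^*\|_p=b(T)$, and Lemma 4.2 for a constant weight gives $\sup_x\|g^\circ\|\le5L_1R$. Split $G(\bar\theta(s),s)=G_0+G_1(s)$, where
$$G_0=z_0-J_0^\top g^\circ,\qquad G_1=z_{\bar\theta}-z_0-(J_{\bar\theta}-J_0)^\top\bar g_s-J_0^\top(\bar g_s-g^\circ).$$
Set $\nu_j=(\hat{\mathbb E}-\mathbb E)G_j$. Assumption 1 and (4.1) give
$$\mathbb E\|\Sigma_T^{-1/2}G_0\|^2\le2\mathcal N+2L_1^2R^2,$$
$$\|G_1(s)\|_p\le(\rho+L_2F)P+L_1\big(\|\bar g_s-f^*\|_p+b(T)\big).$$

Consider $X=(\Sigma_T^{-1/2}G_0,\sqrt{\lambda_t}G_1)$ as one random element of $\mathbb R^M\oplus L^2([0,t];\mathbb R^M)$. Put $\Xi=1+(\rho+L_2F)t/(L_1\sqrt T)$. By Lemma 4.2 and the first bound in (7.5),
$$\mathbb E\|X\|^2\le C\Xi^2(\mathcal N+L_1^2R^2),\qquad\|X\|\le C\sqrt T\big(\sigma+L_1^2R(T_*)\big).$$
Lemma A.1 gives (b) with $\mathcal S_0=C\Xi\mathcal S$, with probability at least $1-\alpha/3$.

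*Proof of (i).* On the event $\hat{\mathbb E}m\le2\rho$, (7.5) allows $\kappa=2\rho+7L_2F$. Thus (c) and (d) hold with $\Gamma_0=7\Gamma$ and $E_0=F$. Also $\Xi\le\sqrt2\,\Gamma$ by (4.3). Lemma 7.1 gives (4.5), and Lemma 4.1 then gives (4.6).

*Proof of (ii).* Take $\Gamma_0=1$ and $E_0=e^C\mathcal E$. For small $c$, (4.7) implies (d) and $\Xi\le2$.

Let $Z(s)=(\hat{\mathbb E}-\mathbb E)\partial_\theta G(\bar\theta(s),s)$. The matrix $\partial_\theta G$ is a Hessian of norm at most $m+L_2\|\bar g_s\|$. By Lemma A.3 and Markov's inequality, with probability at least $1-\alpha/3$,
$$\int_0^t\|Z\|^2\le Ct(\rho+L_2F)^2\frac{\log(2M)}{\alpha n}.$$
By (7.2), (7.5) and Assumption 2, we may take
$$\kappa(s)=L_2\|\bar g_s-f^*\|_p+\|Z(s)\|+L_5(1+7F)E_0\,t/\sqrt T.$$
Lemma 4.2 bounds $(t\int_0^t\kappa^2)^{1/2}$ by
$$\sqrt2L_2\frac{tR}{\sqrt T}+C(\rho+L_2F)\,t\sqrt{\frac{\log(2M)}{\alpha n}}+L_5(1+7F)(tE_0)\frac t{\sqrt T}.$$
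This is at most $1$ under (4.7), so Lemma 7.1 applies. ∎

*Proof of Corollary 4.4.* Alignment gives $b(u)\le F(e^{-\delta u}+\epsilon)$, and hence $R^2\le2F^2(1/\delta+\epsilon^2T)$. The measure $dy$ has no mass on $(t_0,t]$, so the first term of (4.6) is at most $b(\lambda(t-t_0))\le2\epsilon F$. Now use $\Gamma\le2$ and (4.4). ∎

### 7.3 Proofs in Section 4.3

*Proof of Proposition 4.5.* Let $q$ be a smooth positive density on $\mathbb R$ with bounded score, equal to $1/2$ on $[0,1]$. Fix nonzero functions $\Psi\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(1/2,1)$. Set
$$\Psi_h(x)=h^2\sum_{0\le j<1/(2h)}\Psi(x/h-j),\qquad\phi=\Psi_h',\qquad p_a\propto qe^{-a\Psi_h},$$
$$f(x,\theta)=\theta\phi(x)+\frac{\theta^2}{1+\theta^2}\chi(x).$$
Then $p_a/q\asymp1$, $f^*=a\phi$, $J_0=\phi$ and $\delta=\|\phi\|_{p_a}^2\asymp h^2$. The triple is smooth because $\mathcal T_qf=\partial_xf$ and $|\phi|+|\phi'|\le C$.

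(i) Hoeffding's lemma gives
$$\mathrm{KL}(q\|p_a)=\log\mathbb E_qe^{-a(\Psi_h-\mathbb E_q\Psi_h)}\le Ca^2h^4.$$
Pinsker's inequality yields the total variation bound. If an estimator had error at most $e$ with probability $0.9$ under both laws, the two success events would intersect. The targets are at distance $\asymp ah$, so $e\ge c\,ah$.

(ii) The functions $\phi$ and $\chi$ have disjoint supports. If $|\lambda\theta|\le a/2$, the error is at least $a\sqrt\delta/2$. Otherwise the $\chi$ component has norm at least $c\min\{\lambda,a^2/\lambda\}$. Since $a\sqrt\delta\le C\lambda$, the claim follows. ∎

*Proof of Proposition 4.6.* One block of parameters will record the sample. This triggers exponential growth of a coordinate reserved for that sample.

*Construction.* Let $p=q=q_1\otimes q_1$, where $q_1$ is the logistic density. Its score satisfies $|s_1|\le1$. Partition $\mathbb R$ into $N=50n^2$ intervals of equal $q_1$-mass. Let $\chi_j:\mathbb R\to[0,1]$ be smooth, supported in the $j$th interval, and equal to $1$ on a core carrying a fraction $1-1/(50n)$ of its mass.

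Let $\zeta$ be a triangle wave of amplitude $h\le1/2$ with smoothed corners. We arrange that $|\zeta|\le h$, $|\zeta'|\le1$, and $|\zeta'|=1$ on a set of mass at least $1-1/(50n)$. Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$.

Let $\mathcal U$ be the set of $\xi\in\{-1,0,1\}^N$ with exactly $n$ nonzero entries. For $\theta=(u,v)\in\mathbb R^N\times\mathbb R^{\mathcal U}$, define
$$V_\xi=\frac{v_\xi^2}{1+\|v\|^2}+n^{-3}\varphi(\|nu-\xi\|^2)\arctan v_\xi,$$
$$A=\sum_j\chi_j(x_1)\Big(u_j+\sum_\xi\xi_jV_\xi\Big),\qquad B=\sum_j\chi_j(x_1)\sum_\xi(1-\xi_j^2)V_\xi.$$
The network is $f=(0,\ A\zeta(x_2)+B)$. Thus $\mathcal T_qf=A(\zeta'+s_1\zeta)+s_1B$, with $\zeta$ and $s_1$ evaluated at $x_2$.

For any coefficients $|c_\xi|\le1$, the first three derivatives of $\sum c_\xi V_\xi$ are bounded by an absolute constant. Indeed, its first part is $\langle v,\mathrm{diag}(c)v\rangle/(1+\|v\|^2)$. In its second part the supports are disjoint, and each $u$-derivative costs a factor $O(n)$. Condition (A1) follows by integration by parts in $x_2$. So the triple is smooth.

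*Reduction.* With probability at least $0.95$, the first coordinates of the samples lie in distinct cores and $|\zeta'|=1$ at all their second coordinates. On this event, let $\xi_j$ be the value of $\zeta'$ at the sample in core $j$, and let $\xi_j=0$ for empty cores.

Consider the reduced loss
$$-\hat{\mathbb E}(A\zeta'+s_1B)+\tfrac\lambda2\hat{\mathbb E}B^2.$$
On bounded sets its gradient is Lipschitz and differs from the true gradient by $O(h)$, uniformly over the event. We show below that its trajectory on $[0,t]$ is bounded independently of $h$ and the sample. By Gronwall's inequality, the two flows therefore differ by $O(h)$ on $[0,t]$, with a constant depending on $n$, $t$ and $\lambda(0)$.

*The reduced flow.* Consider points with $u=\mu\xi/n$, $\mu\ge0$, and $v=we_\xi$. For $\xi'\ne\xi$ we have $\|\mu\xi-\xi'\|\ge1$, so $V_{\xi'}$ and its gradient vanish. Hence $B$ and $\nabla_\theta B$ vanish at the samples, and the velocity is $\nabla_\theta(\langle u,\xi\rangle/n+V_\xi)$. The reduced flow is thus given by
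$$\dot\mu=1+\frac{2(\mu-1)}n\varphi'\big(n(\mu-1)^2\big)\arctan w,$$
$$\dot w=\frac{2w}{(1+w^2)^2}+\frac{\varphi(n(\mu-1)^2)}{n^3(1+w^2)},$$
started at $\mu=w=0$.

For large $n$ we have $\frac12\le\dot\mu\le2$ and $0\le\dot w\le2$. Before time $4$, $\mu$ spends time at least $1/(4\sqrt n)$ in the region where $\varphi=1$. Hence $w(4)\ge n^{-7/2}/8$. While $w\le1$ we have $\dot w\ge w/2$. So $w\ge1$ from time $4+2\log8+7\log n\le8\log n$ onward.

At time $t$, on all empty cores, $A=0$ and $B=V_\xi\ge1/2$. These cores have total mass at least $1/2$, so $\|f\|_p\ge1/\sqrt8$. For small $h$, the true flow has $\|f(\cdot,\hat\theta(t))\|_p\ge1/4$. Since $f^*=0$, this proves the claim. ∎

*Proof of Theorem 4.7.* Put $T_n=n^{1/(2\beta+1)}$. In this proof constants may depend on $\beta$.

*Upper bounds.* Take $F=1$ and $\alpha=0.1$. For large $T$, $R(T)$ is $O(T^{1/2-\beta})$, $O(\log T)$ or $O(1)$ according as $\beta<\frac12$, $\beta=\frac12$ or $\beta>\frac12$. For $1\le T\le T_n$, condition (4.3) holds and $\mathcal S\lesssim\sqrt{T/n}\le T^{-\beta}$.

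For $\mathcal P_\beta$, choose $T=\min\{\lambda,T_n\}$. Then $t\le1$ and $R^2/\lambda\lesssim\lambda^{-1}+\lambda^{-\beta}$. Theorem 4.3(i) gives the bound.

For $\mathcal P_\beta^{\rm sm}$, choose $T=\min\{(c\lambda)^{1/\bar\beta},T_n\}$. Then $\mathcal E\lesssim T^{-\beta}$ and $t\le cT^{\min\{\beta,1-\beta\}}$. So (4.7) holds for small $c$, and Theorem 4.3(ii) gives error $O(T^{-\beta})$.

*Lower bounds for both classes.* In Proposition 4.5, $b(u)=a\sqrt\delta e^{-\delta u}$. The triple therefore belongs to $\mathcal P_\beta^{\rm sm}$ for $a\le a_h:=ch^{2\beta-1}$.

Part (i), with $h^2\asymp1/T_n$ and $a$ a small multiple of $a_h$, gives the lower bound $cT_n^{-\beta}$ for every estimator. Part (ii) with $a=a_h$ gives $c\min\{h^{2\beta},h^{4\beta-2}/\lambda\}$. Taking $h=1/2$ yields $c/\lambda$. For $\beta<1/2$, taking $h^{2-2\beta}\asymp1/\lambda$ yields $c\lambda^{-\beta/(1-\beta)}$.

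*The term $(\lambda\log n)^{-\beta}$.* Let $T_1=8\lambda\log n$. We may assume $T_1\le cT_n$, since otherwise the statistical bound suffices. If $t\ge8\log n$, Proposition 4.6 gives a member of $\mathcal P_\beta$ with error at least $\lambda/4$.

If $t<8\log n$, use the linear network $f=\theta\phi$ with $a=a_h$, choosing $h^2\asymp1/T_1$ so that $\delta T_1\le1/4$. Its flow is $\dot{\hat\theta}=\hat{\mathbb E}\phi'-\lambda\hat\theta\,\hat{\mathbb E}\phi^2$, so $|\lambda\hat\theta(t)|\le T_1|\hat{\mathbb E}\phi'|$. Since $\mathbb E\phi'=a\delta$, with probability at least $1/2$ we have
$$|\hat{\mathbb E}\phi'|\le a\delta+C/\sqrt n\le2a\delta.$$
The last step uses $T_1\le cT_n$. Then $|\lambda\hat\theta(t)|\le a/2$, and the error is at least $a\sqrt\delta/2\gtrsim T_1^{-\beta}$. ∎

### 7.4 Proofs in Sections 4.4 and 5

*Proof of Theorem 4.8.* Let $\eta=1/(2T)$, so that $\dot\lambda=-\eta\lambda^2$. Put $\tilde a=\lambda a$, $g=\Phi\tilde a$, and
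$$\mathcal J(\tilde a,W)=\hat{\mathbb E}\big(\tfrac12\|g\|^2-\mathcal T_qg\big)+\tfrac\eta2\|\tilde a\|^2+\tfrac12\|f^*\|_p^2.$$
In these variables, (3.1) becomes
$$\dot{\tilde a}=-\lambda\nabla_{\tilde a}\mathcal J,\qquad\dot W=-\lambda^{-1}\nabla_W\mathcal J.$$
Hence $\mathcal J$ never increases.

On the event (4.9), replacing $\hat{\mathbb E}$ by $\mathbb E$ changes $\mathcal J$ by at most
$$\omega_n\|\tilde a\|+\tfrac{\omega_n}2\|\tilde a\|^2\le\omega_n^2/\eta+\tfrac\eta2\|\tilde a\|^2,$$
because $\omega_n\le\eta/2$. Using (2.1), we conclude that for $t\ge t_1$,
$$\|\hat g_t-f^*\|_p^2\le\|\hat g_{t_1}-f^*\|_p^2+\|\tilde a(t_1)\|^2/T+8\omega_n^2T. \tag{7.6}$$

Under the measure $\lambda(t_1)\,dy(s)$, the variable $\tau(t_1)-\tau(s)$ is exponential with rate $\eta$, capped at $\tau(t_1)\ge T$. By (4.1) and (4.2),
$$\|\bar g_{t_1}-f^*\|_p^2\le\eta\int_0^Tb^2+b(T)^2\le\frac{3R^2}{2T}.$$
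Lemma 4.2 also gives $\|\tilde a(t_1)\|\le5R+\lambda(t_1)\|\hat\theta(t_1)-\bar\theta(t_1)\|$. Take square roots in (7.6) and apply (4.5). ∎

*Proof of the claims in Remark 4.2.* Both examples below are linear networks with bounded features of rank at most one. For them, Lemma A.1 gives (4.9) with $\omega_n=O(n^{-1/2})$.

For optimality, use $f=\theta\phi$ with $h\asymp n^{-1/4}$ and $a$ a small constant. Then $R(\infty)\le a$, and Proposition 4.5(i) gives the lower bound $cn^{-1/4}$.

For a constant weight, delete the parameters $v$ from the network of Proposition 4.6. On the event used there, each occupied coordinate solves $n\dot u_j=\zeta'+s_1\zeta-\lambda\zeta^2u_j$, with coefficients evaluated at its sample. So $\lambda|u_j|$ eventually exceeds $1/(3h^2)$. Since $\|\chi_j\zeta\|_p\ge ch/n$, the error eventually exceeds $c/(hn)$. The amplitude $h$ can be arbitrarily small. ∎

*Proof of Corollary 5.1.* We have $|\mathcal T_qf(x,\theta)|\le\sigma\|\theta\|$ on $B_r$, and the mean is zero under $H_0$. Hoeffding's inequality gives the level.

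Under the alternative, Corollary 4.4, Lemma 4.2 and (4.5) give $\|\hat g_t-f^*\|_p\le F/2$ and $\lambda\|\hat\theta(t)\|\le6F\sqrt T$, with probability at least $1-\alpha-\pi_n$. By (2.1) and the condition on $n$,
$$\mathbb E\,\mathcal T_qf(\cdot,\hat\theta(t))\ge\frac{F^2}{2\lambda}>2\sigma\|\hat\theta(t)\|\sqrt{2\ell/n}.$$
A second application of Hoeffding's inequality gives the power. ∎

## Appendix A. Concentration lemmas

**Lemma A.1** (Pinelis–Sakhanenko; see [16, Proposition 2]). *Let $X$ take values in a separable Hilbert space, with $\|X\|\le B$ and $\mathbb E\|X\|^2\le V^2$. With probability at least $1-\alpha$,*
$$\|(\hat{\mathbb E}-\mathbb E)X\|\le C\Big(V\sqrt{\frac{\log(2/\alpha)}n}+\frac{B\log(2/\alpha)}n\Big).$$

**Lemma A.2** (Intrinsic matrix Bernstein inequality). *Let $A$ be a random positive semidefinite matrix with $\|A\|\le\kappa$, rank at most $d_0$, and $\mathbb EA\preceq I$. For $n\ge10\kappa$,*
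$$\Pr\big[\|(\hat{\mathbb E}-\mathbb E)A\|>\tfrac12\big]\le8(1+d_0\kappa)e^{-n/(10\kappa)}.$$

This is [17, Theorem 7.7.1] applied to $\pm(A_i-\mathbb EA)/n$. As the variance bound, take $\kappa/n$ times the matrix obtained from $\mathbb EA$ by raising its top eigenvalue to $1$.

**Lemma A.3** (Symmetrization and the matrix Khintchine inequality [18]). *For a random symmetric $M\times M$ matrix $A$, the second moment of $\|(\hat{\mathbb E}-\mathbb E)A\|$ is at most $C\log(2M)\,\mathbb E\|A\|^2/n$.*
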